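# Expected Shortfall Factors without Tail Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected shortfall (ES) factor models are meant to capture common variation in the size of losses beyond a quantile, and they let both factors and loadings change with the tail level. This paper asks how much of such a model depends on those losses. We first show that, in every panel and at all but countably many levels, $r$ ES factors allow at most $2r$ quantile factors, and that quantile factors must be matched by factors or loadings shared with the ES model. We then consider the model at three levels. If its factors and its loadings are linearly independent across these levels, the latent component of ES is given by a matrix harmonic mean of two integrals of the quantiles between them. An estimator based on this identity attains the rate $N^{-1/2}+T^{-1/2}$ without moment bounds, even when the extreme losses are censored or altered. Three levels cannot be replaced by two. For comparable $N$ and $T$ we determine the minimax rates: the usual rate requires two moments with one level, $4/3$ moments with two levels, and only a finite mean with three.

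## 1 Introduction

Expected shortfall is the average outcome below a given quantile. It is preferred to Value-at-Risk (VaR) because it responds to the size of extreme losses. The same property makes it hard to estimate. A single observation can move a sample ES arbitrarily far, whereas an average of quantiles between two interior levels is robust (Cont et al., 2010).

Two-step ES regression was developed by Barendse (2020) and He et al. (2023). Hou et al. (2026a) extend it to panels with latent factors, allowing the factors and loadings to depend on the tail level. They assume that the quantile contains no latent factor and that the second-stage errors have eight moments. Their application fits the model at the levels 1%, 5% and 10% and compares it with the quantile factor model of Ando and Bai (2020); see also Chen et al. (2021). Hou et al. (2026b) develop the finite-sample theory further and interpret ES factors as common loss severity that quantiles do not reveal.

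These papers treat each level separately. However, ES at all levels comes from one quantile function, so the models at different levels restrict each other. In this paper, we use these restrictions to determine what an ES factor model adds to the quantiles. Our contributions are as follows.

- **One level.** At all but countably many levels, the number of quantile factors is at most the number of factors shared by the two models plus the number of loadings shared by them. This requires no assumption beyond integrability. We also prove a dimension-free version for approximate factor structures, with a sharp exponent.

- **Three levels.** Let $A$ and $B$ be the integrals of the latent part of the quantile matrix over $[\tau_1,\tau_2]$ and $[\tau_1,\tau_3]$. Under a generic rank condition, the latent part of ES at $\tau_1$ is $-2\tau_1^{-1}A(A+B)^+B$, where $+$ denotes the Moore–Penrose inverse. Thus the 1% ES factors and loadings are functions of the quantiles between 1% and 10%. When some factors or loadings do not change with the level, we characterize the part that the quantiles leave undetermined.

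- **Estimation.** We construct a polynomial-time estimator that attains the factor rate of Hou et al. (2026a) with no moment bound, with latent factors in the quantiles, and with arbitrary corruption of the far tail. We also obtain the minimax rates for one, two and three levels.

The closest use of several levels is that of Chen and Feng (2026), who pool quantile levels to estimate factors that do not depend on the level. Our identification comes from the opposite feature, the change in factors and loadings. The algebra draws on the tangent space to matrices of fixed rank (Koch and Lubich, 2007), rank additivity (Marsaglia and Styan, 1974), and the parallel sum $A(A+B)^+B$ of Anderson and Duffin (1969). Recovering factors common to two spaces is also the idea behind group factor models (Andreou et al., 2019). Our first stage is nuclear-norm quantile regression (Feng, 2021; Belloni et al., 2023).

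Section 2 presents the model and estimator, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Materials.

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the Frobenius, operator, nuclear and entrywise maximum norms. For a matrix $W$, $\sigma_j(W)$ is its $j$th largest singular value and $[W]_d$ is a best rank-$d$ approximation. The projection onto its columns is $P_W$, and $M_W=I-P_W$. A matrix with no columns has $M_W=I$. The constant $C$ may change from line to line.

## 2 Model Setup and Methodologies

We observe integrable responses $Y_{it}$, $i\le N$, $t\le T$, and covariates $X_t\in\mathbb R^{p+1}$ whose first coordinate is one. The covariates are common to all units, as are the Fama–French factors in the application of Hou et al. (2026a). Covariates and latent factors are treated as fixed. Let $Q_u(Y)=\inf\{y:P(Y\le y)\ge u\}$ and $\mathrm{ES}_\tau(Y)=\tau^{-1}\int_0^\tau Q_u(Y)\,du$. The ES factor model at level $\tau$ is
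$$
\mathrm{ES}_\tau(Y_{it})=X_t^\top\beta_{i,\tau}+\lambda_{i,\tau}^\top f_{t,\tau}. \tag{2.1}
$$
A linear function of $X_t$ can be moved between the two terms, so we normalize all factors to be orthogonal to $X=(X_1,\dots,X_T)^\top$.

Write $Q_\tau$ and $\mathrm{ES}_\tau$ for the $N\times T$ matrices of quantiles and expected shortfalls. Their latent components are
$$
V_\tau=Q_\tau M_X,\qquad L_\tau=\mathrm{ES}_\tau M_X .
$$
The numbers of quantile and ES factors are $k_\tau=\operatorname{rank}V_\tau$ and $r_\tau=\operatorname{rank}L_\tau$. Row spaces are factor spaces and column spaces are loading spaces. The two components are linked by
$$
S_\tau:=\tau L_\tau=\int_0^\tau V_u\,du. \tag{2.2}
$$

Fix $0<\tau_1<\tau_2<\tau_3<1$. We separate the terms that change with the level from those that do not:
$$
S_{\tau_j}=\Lambda_jF_j^\top+G_jF_0^\top+\Lambda_0H_j^\top,\qquad j=1,2,3. \tag{2.3}
$$
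Here $\Lambda_j$ and $F_j$ have $d_j$ columns. The matrix $F_0$ contains $d_F$ *level-free factors*, and $\Lambda_0$ contains $d_\Lambda$ *level-free loadings*. All these matrices are unknown. Put $d=d_1+d_2+d_3+d_F+d_\Lambda$. Two special cases are useful.

- In a location–scale panel with identically distributed errors and low-rank location and scale, all factors are level-free.

- Suppose the only covariate is the constant and $Q_u(Y_{it})=-(1-\xi_i-\zeta_t)u^{-\xi_i-\zeta_t}$, with $\xi_i,\zeta_t\in(0,1/2)$. This is a Pareto tail whose index varies over units and time. Then $\mathrm{ES}_\tau(Y_{it})=-\tau^{-\xi_i}\tau^{-\zeta_t}$, so one factor suffices at every level, and both it and its loading change with $\tau$.

### 2.1 Two-Stage Estimation from Three Levels

Define
$$
A=\int_{\tau_1}^{\tau_2}V_u\,du,\qquad B=\int_{\tau_1}^{\tau_3}V_u\,du,\qquad L^*=-\frac{2}{\tau_1}A(A+B)^+B. \tag{2.4}
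$$
For positive numbers, $2A(A+B)^{-1}B$ is the harmonic mean. The matrix $L^*$ involves no quantile below level $\tau_1$. We estimate it in two stages.

- **Stage 1: Penalized Quantile Regression.** Let $\rho_\tau(x)=x\{\tau-1(x<0)\}$, and let $K$ bound the absolute quantiles at the three levels. For $j=1,2,3$, solve the convex problem
$$
\widehat Q_j\in\arg\min_{\|\Theta\|_{\max}\le K}\ \sum_{i,t}\rho_{\tau_j}(Y_{it}-\Theta_{it})+\kappa\|\Theta\|_*,\qquad \kappa=6(\sqrt N+\sqrt T).
$$

- **Stage 2: Harmonic Mean.** Form the usual ES pseudo-responses
$$
Z_j(\Theta)_{it}=\tau_j\Theta_{it}-(\Theta_{it}-Y_{it})_+,\qquad \widehat Z_j=Z_j(\widehat Q_j).
$$
Set $\widehat A=(\widehat Z_2-\widehat Z_1)M_X$ and $\widehat B=(\widehat Z_3-\widehat Z_1)M_X$. With $\widehat d$ as defined below, put
$$
\widehat L=-\frac2{\tau_1}\,\widehat A\,\big([\widehat A+\widehat B]_{\widehat d}\big)^+\,\widehat B .
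$$

An extreme loss enters all three pseudo-responses with the same coefficient, so its size cancels in $\widehat A$ and $\widehat B$.

### 2.2 Determining the Number of Factors

Let $\omega^2=(N+T)\log\{NT/(N+T)\}$, which is $NT$ times the penalty used by Hou et al. (2026a). Let $\widehat d$ be the number of singular values of $\widehat A+\widehat B$ above $\omega$, and let $\widehat r$ be the corresponding number for $\widehat L$. The first $\widehat r$ left and right singular vectors of $\widehat L$ form $\widehat\Lambda$ and $\widehat F$.

## 3 Theoretical Results

We first compare ES and quantile factors at one level. We then establish identification from several levels, and finally derive error bounds.

### 3.1 ES Factors and Quantile Factors

Let $\Lambda_\tau$ and $F_\tau$ be bases of the ES loading and factor spaces. Let $a_\tau$ be the dimension of the intersection of the ES and quantile factor spaces. Equivalently, $a_\tau$ counts their generalized correlations that equal one. Define $b_\tau$ in the same way for the loading spaces.

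**Theorem 3.1.**

*(i) For every panel of integrable variables and all $\tau$ outside a countable set,*
$$
M_{\Lambda_\tau}V_\tau M_{F_\tau}=0,\qquad\text{and consequently}\qquad k_\tau\le a_\tau+b_\tau\le 2r_\tau. \tag{3.1}
$$
*In particular, (3.1) holds at $\tau$ whenever $r_u\le r_\tau$ along a sequence of levels increasing strictly to $\tau$.*

*(ii) Conversely, let $L=\Lambda F^\top$, where $\Lambda$ and $F$ have full column rank $r$. Suppose $LX=VX=0$ and $M_\Lambda VM_F=0$. Then, for any given $\tau$, some panel with at most $r$ ES factors at every level has $(L_\tau,V_\tau)=(L,V)$.*

Theorem 3.1 shows that an ES factor model implies a quantile factor model, and part (ii) shows that there is no further restriction. If the two models share no factor, then $b_\tau=k_\tau$, so every quantile loading is an ES loading.

Table 4 of Hou et al. (2026a) uses two factors of each kind and reports generalized correlations between them of at most 0.62. If these are read as population values under our normalization, at non-exceptional levels, the two loading spaces must coincide. A sort on ES exposures would then be a sort on a linear combination of quantile exposures.

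The restriction does not depend on the factor structure being exact.

**Theorem 3.2.** *Consider any panel of integrable variables, an integer $r\le\min(N,T)$, and an interval $[u_0,u_1]\subset(0,1)$ of length $h>0$. Let $\Lambda_u,F_u$ now be a measurable choice of the first $r$ left and right singular vectors of $L_u$. Put*
$$
\epsilon=\sup_{u_0\le u\le u_1}\|L_u-[L_u]_r\|,\qquad R=\|Q_{u_0}\|+\|Q_{u_1}\|.
$$
*Then*
$$
\frac1h\int_{u_0}^{u_1}\|M_{\Lambda_u}V_uM_{F_u}\|^2\,du\le 10\,R^{4/3}\Big(\frac{\sqrt{r+1}\,\epsilon}{h}\Big)^{2/3}. \tag{3.2}
$$
*No bound $CR^2(\epsilon/R)^\gamma$ with $\gamma>2/3$ holds uniformly in $N$ and $T$.*

Theorem 3.2 needs no density and no eigenvalue gap. Suppose the largest generalized correlation between $F_u$ and the row space of $V_u$ is $\varrho<1$. Every row of $M_{\Lambda_u}V_u$ lies in that row space, so the integrand in (3.2) is at least $(1-\varrho^2)\|M_{\Lambda_u}V_u\|^2$. When $\epsilon$ is small, distinct factors therefore force the quantile loadings close to the ES loading space, on average over levels.

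### 3.2 Identification without the Tail

By (2.2), $A+B=S_{\tau_2}+S_{\tau_3}-2S_{\tau_1}$. Its rank is at most $d$. The next theorem applies when this bound is attained.

**Theorem 3.3.** *Suppose that (2.3) holds.*

*(i) If $\operatorname{rank}(A+B)=d$, then $M_{\Lambda_0}(L_{\tau_1}-L^*)M_{F_0}=0$. In particular, if there are no level-free terms,*
$$
L_{\tau_1}=-\frac{2}{\tau_1}A(A+B)^+B. \tag{3.3}
$$

*(ii) The remaining part is not determined by the quantiles. For every $D=GF_0^\top+\Lambda_0H^\top$ with $DX=0$, some panel has the same quantiles at all levels above $\tau_1/2$ and has $S_{\tau_j}+D$ in place of $S_{\tau_j}$, $j=1,2,3$.*

*(iii) Two levels do not suffice. Suppose there are no level-free terms, $d_1,d_2\ge1$, and $\operatorname{rank}A=d_1+d_2$. Then $L_{\tau_1}=P_AL_{\tau_1}P_{A^\top}$. However, some panel has the same quantiles above $\tau_1/2$, the same numbers of ES factors at $\tau_1$ and $\tau_2$, and a different $L_{\tau_1}$.*

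Without level-free terms, the rank condition says that $(\Lambda_1,\Lambda_2,\Lambda_3)$ and $(F_1,F_2,F_3)$ have full column rank. In general, it holds for Lebesgue-almost every choice of the matrices in (2.3) when $d\le\min(N,T-p-1)$. It holds in the Pareto example as soon as $\xi_i$ takes three values and $\zeta_t$ takes four, because a nontrivial combination of $n$ distinct real exponentials has at most $n-1$ zeros. The theorem itself assumes nothing about the shape of the tail.

Under the rank condition, the tail is needed only for the coefficients on covariates, the loadings on level-free factors, and the factors attached to level-free loadings. The condition is nevertheless a substantive assumption. A factor acting only below level $\tau_1$ adds the same matrix to all three $S_{\tau_j}$. It raises $d$ without changing $A$ or $B$, and the quantiles above $\tau_1$ cannot reveal it.

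### 3.3 Non-Asymptotic Theory

Fix $K\ge1$. We impose the first two assumptions at each level $\tau_j$ in use.

**Assumption 3.1 (Independence and Local Regularity).** The $Y_{it}$ are independent and $|Q_{\tau_j}(Y_{it})|\le K$. Within distance $1/K$ of this quantile, $Y_{it}$ has a density bounded below by $1/K$.

**Assumption 3.2 (Number of Quantile Factors).** $k_{\tau_j}\le K$.

**Assumption 3.3 (Factor Strength).** Representation (2.3) holds with $1\le d\le K$ and $\sigma_d(A+B)\ge\sqrt{NT}/K$.

Assumption 3.1 bounds no moment. Its independence requirement is stronger than the weak dependence allowed by Hou et al. (2026a). Assumption 3.2 includes their case $k_{\tau_j}=0$. By Theorem 3.1, it also follows from the ES model alone if $2r_{\tau_j}\le K$ and the number of ES factors is no larger just below $\tau_j$. Assumption 3.3 is the strong-factor form of the rank condition.

**Theorem 3.4.** *Under Assumptions 3.1–3.3, there are $C$ and $n_0$, depending only on $(K,p,\tau_1)$, such that the following hold for $N,T\ge n_0$ with probability at least $1-7e^{-(N+T)/2}$.*

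*(i) $\widehat d=d$ and $\|\widehat L-L^*\|/\sqrt{NT}\le C(N^{-1/2}+T^{-1/2})$.*

*(ii) If there are no level-free terms, then $L^*=L_{\tau_1}$, $\widehat r=r_{\tau_1}$, and*
$$
\|P_{\widehat F}-P_{F_1}\|+\|P_{\widehat\Lambda}-P_{\Lambda_1}\|\le C(N^{-1/2}+T^{-1/2}).
$$

*(iii) Let $c_{it}=Q_{\tau_1}(Y_{it})-1/K$. Parts (i) and (ii) hold simultaneously for all data sets obtained by replacing observations $Y_{it}\le c_{it}$ with arbitrary numbers not exceeding $c_{it}$.*

Part (iii) covers censoring, for example by a price limit below $c_{it}$. In the setting of part (ii), the estimator still recovers the latent ES component of the uncensored panel.

We now measure the value of each additional level. Fix $r\ge1$ and $\nu\in[1,2]$. For $m=1,2,3$, let $\mathcal P_m$ consist of the panels with the following properties:

- Assumptions 3.1 and 3.2 hold at $\tau_1,\dots,\tau_m$, and $E|Y_{it}|^\nu\le K$.
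- $S_{\tau_j}=\Lambda_jF_j^\top$ for $j\le m$, where each matrix has $r$ columns.
- The matrices $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ and $F=(F_1,\dots,F_m)$ satisfy $\Lambda^\top\Lambda/N\succeq I/K$ and $F^\top F/T\succeq I/K$.

Thus $\mathcal P_3\subset\mathcal P_2\subset\mathcal P_1$. With the infimum taken over all estimators, define
$$
\mathcal R_m=\inf_{\widetilde L}\ \sup_{\mathcal P_m}\ E\|\widetilde L-L_{\tau_1}\|/\sqrt{NT}.
$$

**Theorem 3.5.** *Let $K$ be sufficiently large in terms of $r$ and the levels. As $T\to\infty$ with $K^{-1}\le N/T\le K$,*
$$
\mathcal R_1\asymp T^{-(1-1/\nu)},\qquad
\mathcal R_2\asymp T^{-1/2}+T^{-2(1-1/\nu)},\qquad
\mathcal R_3\asymp T^{-1/2}.
$$
*The lower bounds hold even if the quantiles at the three levels are known and contain no factor.*

The rate $T^{-1/2}$ is therefore attainable exactly when $\nu=2$ with one level, when $\nu\ge4/3$ with two levels, and always with three. With one level, each loading must be learned from the tail of $T$ observations. With two, the quantiles leave finitely many unknowns, which are learned from the tails of all $NT$ observations. With three, no unknown is left. At $\nu=1$, uniformly consistent estimation is impossible over $\mathcal P_2$, while $\mathcal P_3$ permits the usual rate.

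## 4 Conclusion

An ES factor model used at several levels is tied closely to the quantiles. At a non-exceptional level, the quantile factors must be accounted for by shared factors or loadings. At three levels with linearly independent factors and loadings, the latent ES component is an explicit function of the intermediate quantiles and can be estimated at the optimal rate without using the sizes of extreme losses.

These results suggest looking for common loss severity in the part of the model that persists across levels. The difference $L_{\tau_1}-L^*$ is a natural basis for a test. We have not derived the distribution of such a test or studied the estimator numerically. Serial dependence and unit-specific covariates also remain to be treated.

# Supplementary Materials

## A Proof of Theorem 3.1

(i) Quantile functions are left-continuous, so by (2.2) the map $u\mapsto S_u$ has left derivative $V_\tau$ at every $\tau$. Lemma A.1 gives the first statement in (3.1) at the levels claimed.

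That statement says that $V_\tau$ maps $\ker L_\tau$ into the column space of $L_\tau$. The image thus lies in both loading spaces and has dimension at most $b_\tau$. The sum of the two row spaces has dimension $r_\tau+k_\tau-a_\tau$. Hence the image has dimension
$$
\dim\ker L_\tau-\dim(\ker L_\tau\cap\ker V_\tau)=(T-r_\tau)-(T-r_\tau-k_\tau+a_\tau)=k_\tau-a_\tau .
$$
This proves $k_\tau\le a_\tau+b_\tau$. Also $a_\tau,b_\tau\le r_\tau$.

(ii) We have $V-L=(V-L)P_F+P_\Lambda VM_F$. Therefore $V-L=\tau(GF^\top+\Lambda H^\top)$ for some $G,H$, where $F^\top X=H^\top X=0$. Define
$$
L(u)=\{\Lambda+(u-\tau)G\}\{F+(u-\tau)H\}^\top,\qquad Q_u=Cu\,\mathbf 1_N\mathbf 1_T^\top+\frac{d}{du}\{uL(u)\}.
$$
For large $C$, every entry of $Q_u$ is increasing on $(0,1)$ and so is a quantile function. For this panel, $L_u=L(u)$ has rank at most $r$. Moreover $L_\tau=L$ and $V_\tau=L+\tau L'(\tau)=V$. ∎

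**Lemma A.1.** *Let $W$ be a matrix-valued function on an open interval. Call $\tau$ regular if $\operatorname{rank}W(u_n)\le\operatorname{rank}W(\tau)$ along a sequence increasing strictly to $\tau$. All but countably many points are regular. If $\tau$ is regular and $W$ has left derivative $\dot W$ there, then $M_{W(\tau)}\dot WM_{W(\tau)^\top}=0$.*

*Proof.* A non-regular point of rank $r$ is the right endpoint of an open interval containing no point of rank at most $r$. For fixed $r$, these intervals are disjoint, so there are countably many.

Let $\tau$ be regular with rank $r$. The case $r=0$ is immediate. Otherwise choose orthonormal bases in which $W(\tau)=\operatorname{diag}(\Sigma,0)$, with $\Sigma$ invertible and $r\times r$. Put $h_n=\tau-u_n$, and let $W_{ab}$ be the blocks of $W(u_n)$. Then $W_{11}\to\Sigma$, and $W_{12},W_{21}=O(h_n)$. Since $W(u_n)$ has rank at most $r$, its Schur complement vanishes for large $n$:
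$$
W_{22}=W_{21}W_{11}^{-1}W_{12}=O(h_n^2).
$$
But $W_{22}=-h_n\dot W_{22}+o(h_n)$. Hence $\dot W_{22}=0$. ∎

## B Proof of Theorem 3.2

Let $\Psi_u$ be the Euclidean projection of $S_u$ onto the convex set $\{W:\|W\|_{\rm op}\le\epsilon\}$. It is obtained by capping the singular values at $\epsilon$. Since $\sum_{j>r}\sigma_j(S_u)^2\le\epsilon^2$, we have $\|\Psi_u\|\le\eta:=\sqrt{r+1}\,\epsilon$. For the same reason, the column and row spaces of $S_u-\Psi_u$ lie in the spans of $\Lambda_u$ and $F_u$.

Projection onto a convex set satisfies
$$
\|\Psi_v-\Psi_u\|^2\le\langle\Psi_v-\Psi_u,S_v-S_u\rangle .
$$
As $S$ is Lipschitz on $[u_0,u_1]$, so is $\Psi$, and $\|\dot\Psi_u\|^2\le\langle\dot\Psi_u,V_u\rangle$ almost everywhere. Lemma A.1 applied to $S-\Psi$ gives $M_{\Lambda_u}(V_u-\dot\Psi_u)M_{F_u}=0$ almost everywhere. Thus the integral in (3.2) is at most
$$
J:=\int_{u_0}^{u_1}\|\dot\Psi_u\|^2du\le\int_{u_0}^{u_1}\langle\dot\Psi_u,V_u\rangle\,du. \tag{B.1}
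$$

Let $v_l=u_0+lh/n$, and put $\bar V_u=V_{v_{l-1}}$ on $[v_{l-1},v_l)$. Each entry of $Q_u$ is nondecreasing. It follows that $\|V_u\|\le R$ and
$$
\sum_{l=1}^n\|Q_{v_l}-Q_{v_{l-1}}\|^2\le R^2,\qquad \int_{u_0}^{u_1}\|V_u-\bar V_u\|^2du\le hR^2/n .
$$
Summation by parts and the Cauchy–Schwarz inequality give
$$
\int_{u_0}^{u_1}\langle\dot\Psi_u,\bar V_u\rangle\,du\le\eta\Big(2R+\sum_{l=1}^{n-1}\|V_{v_l}-V_{v_{l-1}}\|\Big)\le3\eta R\sqrt n .
$$
Substitution in (B.1) yields $J\le J/2+hR^2/(2n)+3\eta R\sqrt n$.

We may assume $R,\epsilon>0$. With $x=\eta/(hR)$, the last bound becomes $J/h\le R^2(n^{-1}+6x\sqrt n)$. If $x\le1$, take $n=\lceil x^{-2/3}\rceil$ to obtain $J/h\le(1+6\sqrt2)R^2x^{2/3}$. If $x>1$, the left side of (3.2) is at most $R^2$. This proves (3.2).

For sharpness, let the constant be the only covariate. Choose $r+1$ mutually orthogonal sign vectors $w_j\in\{\pm1\}^T$, each orthogonal to $\mathbf 1_T$. Index $N=n(r+1)$ units by $(l,j)$. At time $t$, give unit $(l,j)$ the quantile function
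$$
1\{u>(v_{l-1}+v_l)/2\}\quad\text{if }w_{jt}=1,\qquad \tfrac12 1\{u>v_{l-1}\}+\tfrac12 1\{u>v_l\}\quad\text{if }w_{jt}=-1 .
$$
Let $W_l$ have the rows $w_j^\top$ in block $l$ and zeros elsewhere. On $(v_{l-1},v_l)$,
$$
V_u=\pm W_l/4,\qquad S_u=-\min(u-v_{l-1},v_l-u)W_l/4 .
$$
The left side of (3.2) equals $T/16$, while $R^2\asymp nT$ and $\epsilon\asymp\sqrt T/n$. For $\gamma>2/3$, therefore, $R^2(\epsilon/R)^\gamma\asymp Tn^{1-3\gamma/2}=o(T)$. ∎

## C Proof of Theorem 3.3

(i) We have $A+B=\mathbf\Lambda\mathbf F^\top$, where
$$
\mathbf\Lambda=(-2\Lambda_1,\ \Lambda_2,\ \Lambda_3,\ G_2+G_3-2G_1,\ \Lambda_0),\qquad
\mathbf F=(F_1,\ F_2,\ F_3,\ F_0,\ H_2+H_3-2H_1).
$$
Both matrices have $d$ columns. The rank condition gives them full column rank, so $\mathbf F^\top(A+B)^+\mathbf\Lambda=I_d$. By (2.3),
$$
M_{\Lambda_0}A=M_{\Lambda_0}(-\Lambda_1,\ \Lambda_2,\ 0,\ G_2-G_1,\ 0)\,\mathbf F^\top,
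$$
$$
BM_{F_0}=\mathbf\Lambda\,(F_1/2,\ 0,\ F_3,\ 0,\ H_3-H_1)^\top M_{F_0}.
$$
Only the first block is nonzero in both displays. Therefore
$$
M_{\Lambda_0}A(A+B)^+BM_{F_0}=-\tfrac12M_{\Lambda_0}\Lambda_1F_1^\top M_{F_0}=-\tfrac{\tau_1}2M_{\Lambda_0}L_{\tau_1}M_{F_0}.
$$

(ii) Take any $D$ with $DX=0$. For $u\le\tau_1/2$, subtract the nonnegative number $2(\|D\|_{\max}-D_{it})/\tau_1$ from $Q_u(Y_{it})$. The result is again a quantile function. Since $M_X$ removes constants, each $S_{\tau_j}$ becomes $S_{\tau_j}+D$.

(iii) In $A=(-\Lambda_1,\Lambda_2)(F_1,F_2)^\top$, both matrices have full column rank. This gives the first claim. Let $\lambda$ be the first column of $\Lambda_2$, $f$ the first column of $F_1$, and $e_1$ a first coordinate vector. Apply the construction in (ii) with $D=s\lambda f^\top$, $s\ne0$. Then
$$
S_{\tau_1}+D=(\Lambda_1+s\lambda e_1^\top)F_1^\top,\qquad S_{\tau_2}+D=\Lambda_2(F_2+sfe_1^\top)^\top . \tag{C.1}
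$$
The ranks are at most $d_1$ and $d_2$. Equality holds because the difference of these matrices is still $A$. ∎

## D Proof of Theorem 3.4

We treat all the modified data sets of part (iii) at once. At the true quantiles $q_j=Q_{\tau_j}(Y_{it})$,
$$
\{Z_j(Q_{\tau_j})-Z_1(Q_{\tau_1})\}_{it}=\tau_jq_j-\tau_1q_1-\int_{q_1}^{q_j}1(Y_{it}\le y)\,dy,\qquad j=2,3 .
$$
These entries are unaffected by the modification. For each $j$ they are independent, have range of length at most $2K$, and have mean $\int_{\tau_1}^{\tau_j}Q_u(Y_{it})\,du$.

A matrix with independent centered entries bounded by $2K$ has operator norm at most $CK(\sqrt N+\sqrt T+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). Also, $Z_j(\Theta)$ is entrywise 1-Lipschitz in $\Theta$. Combining these facts with Lemma D.1, with probability at least $1-7e^{-(N+T)/2}$ we have
$$
\eta:=\max(\|\widehat A-A\|_{\rm op},\|\widehat B-B\|_{\rm op})\le C\sqrt{N+T}. \tag{D.1}
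$$
We work on this event.

As $\min(N,T)\to\infty$, we have $\omega/\sqrt{N+T}\to\infty$ and $\omega/\sqrt{NT}\to0$. Weyl's inequality therefore gives $\widehat d=d$ for large $n_0$. Put $\Sigma=A+B$ and $\widehat\Sigma=[\widehat A+\widehat B]_d$. Then $\|\widehat\Sigma-\Sigma\|_{\rm op}\le4\eta$, and both pseudo-inverses have operator norm at most $2K/\sqrt{NT}$. The inequality of Wedin (1973) gives
$$
\|\widehat\Sigma^+-\Sigma^+\|_{\rm op}\le3\max(\|\widehat\Sigma^+\|_{\rm op},\|\Sigma^+\|_{\rm op})^2\|\widehat\Sigma-\Sigma\|_{\rm op}\le\frac{48K^2\eta}{NT}.
$$
Assumption 3.1 implies $\|A\|,\|B\|\le K\sqrt{NT}$. Each term on the right of
$$
\widehat A\widehat\Sigma^+\widehat B-A\Sigma^+B=(\widehat A-A)\widehat\Sigma^+\widehat B+A(\widehat\Sigma^+-\Sigma^+)\widehat B+A\Sigma^+(\widehat B-B)
$$
thus has operator norm at most $C\eta$. The left side has rank at most $2d$. Hence $\|\widehat L-L^*\|\le C\sqrt{N+T}$, proving (i).

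For (ii), Theorem 3.3 gives $L^*=L_{\tau_1}$. If $d_1=0$, then $\widehat r=0$ by (i). Otherwise, since $S_{\tau_2}+S_{\tau_3}$ has rank at most $d-d_1$, Weyl's inequality gives
$$
2\sigma_{d_1}(S_{\tau_1})\ge\sigma_d(A+B)\ge\sqrt{NT}/K .
$$
Thus $\widehat r=d_1=r_{\tau_1}$.

Finally, let $W$ have rank $s$, and let $\widehat W$ have rank at least $s$. Let $\Pi$ and $\widehat\Pi$ project onto the row spaces of $W$ and $[\widehat W]_s$. These spaces have equal dimension, so
$$
\sigma_s(W)\|\widehat\Pi-\Pi\|_{\rm op}\le\|W(I-\widehat\Pi)\|_{\rm op}\le\|W-[\widehat W]_s\|_{\rm op}\le2\|\widehat W-W\|_{\rm op}. \tag{D.2}
$$
Apply (D.2) to $(L_{\tau_1},\widehat L)$ and to their transposes. The differences of projections have rank at most $2d_1$, which gives the Frobenius bound. ∎

**Lemma D.1.** *Under Assumptions 3.1 and 3.2 at $\tau_j$, with probability at least $1-e^{-(N+T)/2}$ we have $\|\widehat Q_j-Q_{\tau_j}\|^2\le C(N+T)$, simultaneously for all the data sets in Theorem 3.4(iii).*

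*Proof.* Write $\tau=\tau_j$, $Q=Q_\tau=(q_{it})$, and $k=\operatorname{rank}Q\le K+p+1$. Using the unmodified observations, define
$$
\ell_{it}(x)=\int_{q_{it}}^{q_{it}+x}\big[1\{Y_{it}\le\max(y,c_{it})\}-\tau\big]dy,\qquad \ell(\Delta)=\sum_{i,t}\ell_{it}(\Delta_{it}).
$$
Let $\widetilde Y_{it}$ be any permitted modification. The indicator $1(\widetilde Y_{it}\le y)$ equals the indicator in the integrand for $y\ge c_{it}$, and is no larger for $y<c_{it}$. Since $c_{it}<q_{it}$,
$$
\rho_\tau(\widetilde Y_{it}-q_{it}-x)-\rho_\tau(\widetilde Y_{it}-q_{it})\ge\ell_{it}(x).
$$

The functions $\ell_{it}$ are independent and 1-Lipschitz. For $|y-q_{it}|\le2K$, the expected integrand has the sign of $y-q_{it}$. Its absolute value is at least $\min(|y-q_{it}|,1/K)/K\ge|y-q_{it}|/(2K^3)$. Hence, with $\mu=1/(4K^3)$,
$$
E\ell(\Delta)\ge\mu\|\Delta\|^2\qquad\text{whenever }\|\Delta\|_{\max}\le2K .
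$$

Let $\widehat\Delta=\widehat Q_j-Q$. Mirsky's inequality states that $\|Q+\Delta\|_*\ge\sum_l|\sigma_l(Q)-\sigma_l(\Delta)|$. With the optimality of $\widehat Q_j$, it yields
$$
\ell(\widehat\Delta)\le\kappa(\|Q\|_*-\|Q+\widehat\Delta\|_*)\le\kappa(2\sqrt k\|\widehat\Delta\|-\|\widehat\Delta\|_*).
$$
Put $\psi(\Delta)=\kappa\|\Delta\|_*+\mu\|\Delta\|^2/2$ and
$$
\Gamma=\sup_{\|\Delta\|_{\max}\le2K}\{E\ell(\Delta)-\ell(\Delta)-\psi(\Delta)\}\ge0 .
$$
The preceding bounds give
$$
\tfrac\mu2\|\widehat\Delta\|^2\le\Gamma+2\kappa\sqrt k\|\widehat\Delta\|. \tag{D.3}
$$

Let $\mathcal E$ be a matrix of independent random signs. The contraction inequality with an offset (Meir and Zhang, 2003, Lemma 5) states that replacing the 1-Lipschitz functions $\ell_{it}$ by the identity cannot decrease the first expected supremum below. Symmetrization, contraction and $\|\Delta\|_*\le\sqrt N\|\Delta\|$ give
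$$
E\Gamma\le E\sup_\Delta\Big\{2\sum_{i,t}\mathcal E_{it}\ell_{it}(\Delta_{it})-\psi(\Delta)\Big\}
\le E\sup_\Delta\{2\langle\mathcal E,\Delta\rangle-\psi(\Delta)\}
\le\frac N{2\mu}E(2\|\mathcal E\|_{\rm op}-\kappa)_+^2 .
$$
Let $\mathcal G$ be a standard Gaussian matrix and $x_0=\sqrt N+\sqrt T$. Gaussian concentration gives $P(\|\mathcal G\|_{\rm op}>x_0+x)\le e^{-x^2/2}$. Apply Jensen's inequality conditionally on the signs of $\mathcal G$. Since $\kappa\ge2\sqrt{2\pi}\,x_0$,
$$
E(2\|\mathcal E\|_{\rm op}-\kappa)_+^2\le2\pi E(\|\mathcal G\|_{\rm op}-2x_0)_+^2\le4\pi e^{-(N+T)/2}.
$$
By Markov's inequality, $\Gamma\le2\pi N/\mu$ with the stated probability. The variable $\Gamma$ does not depend on the modification, so (D.3) completes the proof. ∎

## E Proof of Theorem 3.5

Constants may now depend on $K,p,r,\nu$ and the levels.

### E.1 Upper bounds

In each class, $\|L_{\tau_1}\|\le K\sqrt{NT}/\tau_1$. We project every estimator onto this ball. Events of exponentially small probability then contribute $o(T^{-1/2})$ to the risk.

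Write $Z=Z_1(Q_{\tau_1})$. Its entries are independent, $E|Z_{it}|^\nu\le C$, and $(EZ)M_X=S_{\tau_1}$. By Lemma D.1, we may work on the event $\|\widehat Z_1-Z\|\le C\sqrt T$. Let $\phi_z$ denote truncation to $[-z,z]$, applied entrywise to matrices. It is 1-Lipschitz, and
$$
|x-\phi_z(x)|\le z^{1-\nu}|x|^\nu,\qquad \phi_z(x)^2\le z^{2-\nu}|x|^\nu. \tag{E.1}
$$

**Three levels.** In $\mathcal P_3$, we have $A+B=\Lambda\operatorname{diag}(-2I_r,I_r,I_r)F^\top$. Hence $\sigma_{3r}(A+B)\ge\sqrt{NT}/K$, and Theorem 3.4 applies.

**Two levels.** Here $A$ has rank $2r$ and $\sigma_{2r}(A)\ge\sqrt{NT}/K$. Let $\Pi_1,\Pi_2$ project onto its column and row spaces. Define $\widehat\Pi_1,\widehat\Pi_2$ similarly from $[\widehat A]_{2r}$. The bound on $\widehat A$ in (D.1) uses only two levels. By (D.2), we may therefore assume $\|\widehat\Pi_l-\Pi_l\|_{\rm op}\le CT^{-1/2}$ for $l=1,2$.

Put $z=(NT)^{1/\nu}$ and $v=z/\sqrt{NT}$. Estimate $S_{\tau_1}$ by
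$$
\widehat S=\widehat\Pi_1\phi_z(\widehat Z_1)M_X\widehat\Pi_2 .
$$
Let $\Xi=\{\phi_z(Z)-E\phi_z(Z)\}M_X$. By (E.1), $\|E\phi_z(Z)-EZ\|\le Cv$, and each entry of $\phi_z(Z)$ has variance at most $Cv^2$. Theorem 3.3(iii) gives $S_{\tau_1}=\Pi_1S_{\tau_1}\Pi_2$, so $\|\widehat\Pi_1S_{\tau_1}\widehat\Pi_2-S_{\tau_1}\|\le C\sqrt T$. Expanding $\widehat\Pi_1\Xi\widehat\Pi_2$ around the true projections, we obtain
$$
\|\widehat S-S_{\tau_1}\|\le C(\sqrt T+v)+\|\Pi_1\Xi\Pi_2\|+\frac{C}{\sqrt T}(\|\Pi_1\Xi\|+\|\Xi\Pi_2\|)+\frac CT\|\Xi\| .
$$
For deterministic $U,W$, independence gives $E\|U\Xi W\|^2\le Cv^2\|U\|^2\|W\|^2$. Each random term on the right therefore has expectation at most $Cv$. Dividing by $\tau_1\sqrt{NT}$ gives the rate $T^{-1/2}+(NT)^{1/\nu-1}$.

**One level.** We use robust means along a net of directions, a standard device (Lugosi and Mendelson, 2019). The matrices of unit Frobenius norm and rank at most $2r$ have a $1/2$-net $\mathcal N$ of size at most $18^{2r(N+T+1)}$ (Candès and Plan, 2011, Lemma 3.1). Every $W$ of rank at most $2r$ then satisfies $\|W\|\le2\max_{U\in\mathcal N}|\langle W,U\rangle|$.

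Now put $z=T^{1/\nu-1}$. For $U\in\mathcal N$, define
$$
\widehat m(U)=\sum_{i,t}\phi_z\{(UM_X)_{it}(\widehat Z_1)_{it}\}.
$$
Replacing $\widehat Z_1$ by $Z$ changes this sum by at most $C\sqrt T$. Hölder's inequality gives
$$
\sum_{i,t}E|(UM_X)_{it}Z_{it}|^\nu\le C(NT)^{1-\nu/2}\le CTz^\nu .
$$
By (E.1), the sum formed with $Z$ has bias at most $CTz$ for $\langle S_{\tau_1},U\rangle$, and variance at most $CTz^2$. Its terms are bounded by $z$. Bernstein's inequality and a union bound give, outside an exponentially small event,
$$
\max_{U\in\mathcal N}|\widehat m(U)-\langle S_{\tau_1},U\rangle|\le C(Tz+\sqrt T)\le CT^{1/\nu}.
$$
Let $\widehat S$ minimize $\max_{U\in\mathcal N}|\widehat m(U)-\langle S,U\rangle|$ over matrices of rank at most $r$. Then $\|\widehat S-S_{\tau_1}\|\le CT^{1/\nu}$, which gives the stated rate.

### E.2 Lower bounds

**A family of panels.** We combine a density perturbation with the rare large atom used in lower bounds for mean estimation (Devroye et al., 2016). Put $\tau_0=0$. Choose bounded functions $g_j$ supported on $(\tau_{j-1},\tau_j)$, with $\int g_j=0$ and $\int yg_j(y)\,dy=1$.

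Let $0<\alpha\le\tau_1/6$ and $W_0=0$. Take matrices $W_1,W_2,W_3,D$ whose rows are orthogonal to the columns of $X$, with
$$
\|W_j\|_{\max}\le c_0,\qquad \|D\|_{\max}\le\alpha^{1-1/\nu}/2 .
$$
Let the $Y_{it}$ be independent. Give $Y_{it}$ mass $\alpha_{it}=\alpha-\alpha^{1/\nu}D_{it}\in[\alpha/2,3\alpha/2]$ at the negative point $\tau_1/2-\alpha^{-1/\nu}$. On $(0,1)$, give it the density
$$
1+\sum_{j=1}^3(W_j-W_{j-1})_{it}\,g_j(y)-\frac{\alpha_{it}}{\tau_1}1(y<\tau_1).
$$
For a small constant $c_0$, this density is at least $1/2$. Direct integration gives $Q_{\tau_j}(Y_{it})=\tau_j$, $E|Y_{it}|^\nu\le5/2$, and
$$
\tau_j\mathrm{ES}_{\tau_j}(Y_{it})=\tau_j^2/2-\alpha^{1-1/\nu}+(W_j+D)_{it}.
$$
Hence $S_{\tau_j}=W_j+D$, and Assumptions 3.1 and 3.2 hold for large $K$.

The Kullback–Leibler divergence is at most the chi-square divergence. In one cell, changing $D_{it}$ therefore costs at most $2\alpha+2\alpha^2/\tau_1\le3\alpha$. Changing $(W_1)_{it}$ by $x$ costs at most $Cx^2$.

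**Baseline factors.** A vertex of the intersection of $[-1,1]^T$ with a subspace of codimension $s$ has at least $T-s$ coordinates equal to $\pm1$. Choose such vertices successively, each orthogonal to $X$ and to its predecessors, and rescale them. For large $T$, this gives $F=(F_1,F_2,F_3)$ with
$$
F^\top X=0,\qquad F^\top F=TI_{3r},\qquad \|F\|_{\max}\le\sqrt2 .
$$
Similarly, choose $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)$ with $\Lambda^\top\Lambda=c_1^2NI_{3r}$ and $\|\Lambda\|_{\max}\le\sqrt2c_1$, where $c_1=c_0/(4r)$. Unless stated otherwise, take $W_j=\Lambda_jF_j^\top$. Let $f$ and $\lambda$ be the first columns of $F_1$ and $\Lambda_2$.

**Three subfamilies.** Let $c>0$ be a small constant.

(a) For $w\in\{\pm1\}^N$, take $\alpha=\tau_1/6$ and $D=0$, and add $cT^{-1/2}wf^\top$ to $W_1$.

(b) For $w\in\{\pm1\}$, take $\alpha=c/(NT)$ and $D=c\alpha^{1-1/\nu}w\lambda f^\top$.

(c) For $w\in\{\pm1\}^N$, take $\alpha=c/T$ and $D=c\alpha^{1-1/\nu}wf^\top$.

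In (a), and at level $\tau_1$ in (c), only the first column of $\Lambda_1$ changes. In (b), the factorizations at the first two levels are given by (C.1). For small $c$, the entrywise constraints hold, and the relevant stacked loading and factor matrices keep at least half their smallest singular values. For large $K$, the three subfamilies thus lie in $\mathcal P_3$, $\mathcal P_2$ and $\mathcal P_1$, respectively.

Flipping one sign changes $T$ cells in (a) and (c), and at most $NT$ cells in (b). The total divergence is at most $Cc^2$ in (a) and $3c$ in the other cases. By Pinsker's inequality, neighboring panels have total variation distance at most $1/2$ for small $c$.

Let $n$ be the number of signs, $d_H$ the Hamming distance, and $L(w)$ the value of $L_{\tau_1}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_wE_wd_H(\widehat w,w)\ge n/4$ for every estimator $\widehat w$. In each subfamily,
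$$
\|L(w)-L(w')\|=\delta\sqrt{NT}\sqrt{d_H(w,w')/n},
$$
where $\delta$ has order $T^{-1/2}$ in (a), $(NT)^{-(1-1/\nu)}$ in (b), and $T^{-(1-1/\nu)}$ in (c).

Given any estimator $\widetilde L$, let $\widehat w$ minimize $\|\widetilde L-L(w)\|$. Then
$$
\frac{\|\widetilde L-L(w)\|}{\sqrt{NT}}\ge\frac\delta2\sqrt{\frac{d_H(\widehat w,w)}n}\ge\frac\delta2\,\frac{d_H(\widehat w,w)}n .
$$
The maximal risk over each subfamily is therefore at least $\delta/8$. Since $\mathcal P_3\subset\mathcal P_2$, both (a) and (b) bound $\mathcal R_2$ from below. These bounds match those of Section E.1. ∎
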